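# Quantile Multi-Armed Bandits: Nearly Instance-Optimal Best-Arm Identification under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identifying the arm with the largest $q$-quantile among $K$ arbitrary distributions on the real line, when the whole sequence of pulls must be $\epsilon$-differentially private. We measure an instance by a quantity $H$, the cost of certifying that a single well-placed threshold separates the best arm from the others. On every instance, every private $\delta$-PAC algorithm needs $\Omega(H\log(1/\delta))$ pulls in expectation. We give a private algorithm that knows nothing about the instance and makes $O(H\log(1/\delta)+H\log\log H)$ pulls in expectation, with an absolute constant. The one exception occurs when the best quantile is an atom shared with another arm. Then the second term grows, which is unavoidable in general. The result removes the factor $K$ from the cost of privacy, answering a question of Nikolakakis, Kalogerias, Sheffet and Sarwate. It also improves their non-private bound, on some instances by a factor of order $K$.

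## I. Introduction

In a stochastic bandit problem a learner repeatedly chooses one of $K$ arms and observes a sample from that arm's distribution. When tail behavior matters more than the average, as with financial losses or service delays, it is natural to rank the arms by a quantile. When the samples describe individuals, the learner's choices should also reveal little about any one of them. This paper asks how many samples are needed to find the arm with the highest $q$-quantile, with error probability $\delta$, under $\epsilon$-differential privacy (DP).

Nikolakakis, Kalogerias, Sheffet and Sarwate [1] assign each suboptimal arm a gap $\Delta_i$, recalled in (5). Their $\epsilon$-DP elimination algorithm finds the best arm $i^*$, with probability $1-\delta$, after

$$
O\Bigg(\sum_{i\ne i^*}\Big(\frac1{\Delta_i^2}+\frac{K}{\epsilon\Delta_i}\Big)\log\Big(\frac K\delta\log\frac1{\Delta_i}\Big)\Bigg)\tag{1}
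$$

pulls. Their best non-private bound is the case $\epsilon=\infty$. The factor $K$ arises because a quantile of an unrestricted distribution cannot be released privately, so they compare all pairs of arms. They ask whether this factor is necessary. They also leave open a lower bound valid on each instance.

Our contributions are as follows.

- We give an $\epsilon$-DP, $\delta$-PAC algorithm (Theorems 1 and 4) that improves (1) to
$$
O\Bigg(\sum_{i\ne i^*}\Big(\frac{q(1-q)}{\Delta_i^2}+\frac{1}{\epsilon\Delta_i}\Big)\log\Big(\frac1\delta\log\frac K{\Delta_i}\Big)\Bigg),\tag{2}
$$
both in expectation and with probability $1-\delta$ (Corollary 1). The factor $K$ is therefore unnecessary.

- Even (2) can be too large by a factor of order $K$. Our main result (Theorem 2) bounds the same algorithm in terms of a finer quantity $H$. Unless the best quantile is a shared atom, its expected number of pulls is $O(H\log(1/\delta)+H\log\log H)$. The constant is independent of $K$, $q$, $\epsilon$, $\delta$ and the distributions.

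- We prove a lower bound of $\frac1{12}H\log(1/\delta)$ for every instance and every $\epsilon\le1$ (Theorem 3). For fixed $q$, the algorithm with $\epsilon=1$ is also nearly optimal among non-private algorithms. Neither the iterated logarithm nor the correction for shared atoms can be dropped in general (Proposition 2).

The algorithm performs almost as well as if it knew the best separating threshold, although it never estimates one. It ranks arms by order statistics with noisy ranks. It publishes only decisions that are monotone in each arm's statistic, and this keeps the privacy loss of a sample independent of the number of arms it is compared with.

### A. Prior Work

*1) Best-arm identification without privacy.* Szörényi et al. [2] and David and Shimkin [3] study approximately optimal quantile arms. The bounds of [3] already depend on the quantile level and use one-sided gaps, but they diverge as the approximation parameter vanishes. Howard and Ramdas [4] obtain a bound of the form (1), with $\epsilon=\infty$, for a gap close to that of [1]. Lau and Scarlett [5] treat one-bit feedback.

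Agrawal, Koolen and Juneja [6] give a variational instance-wise lower bound for the non-private quantile problem. They attain it, with the exact constant, as $\delta\to0$ on a fixed instance. We do not improve that constant. Our bounds are explicit at every $\delta$ and hold under privacy.

For means, bounds within an iterated logarithm of optimal appear in [7], [8]. The finer gap-entropy conjecture for Gaussian arms was recently proved in [9], [10].

*2) Prior work on differential privacy.* Private identification of the best mean is studied in [11], [12], [13]. For Bernoulli arms, Jourdan and Azize [13] come within a constant factor of their lower bound as $\delta\to0$. These algorithms rely on a private estimate of each arm's mean. For quantiles on an infinite domain, no such estimate exists in general [14], [15]. Cai, Hu and Wu [16] study approximate quantile identification under local privacy, with asymptotic guarantees. To our knowledge, (1) is the best previous bound for our problem.

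*3) Sources of the techniques.* The noise shifts in our privacy proof are those of report-noisy-max and the sparse vector technique [17], with one-sided noise as in [18]. We use optimistic sampling as in [3], [8], the separation of search from verification as in [19], and the halving argument of median elimination [20]. The lower bounds follow the change-of-measure method [21], its private form [13], and Farrell's argument for the iterated logarithm [22]. The main new ingredient is a batched optimistic sampling rule whose decisions are monotone.

## II. Problem Statement

An instance is a tuple $\nu=(\nu_i)_{i\in\mathcal A}$ of probability measures on $\mathbb R$, where $\mathcal A=\{1,\dots,K\}$ and $K\ge2$. Write $F_i(x)=\nu_i((-\infty,x])$ and $F_i(x-)=\nu_i((-\infty,x))$. Fix $q\in(0,1)$ and set
$$
\theta_i=F_i^{-1}(q)=\inf\{x:F_i(x)\ge q\},\qquad v=q(1-q).
$$
Then $F_i(\theta_i-)\le q\le F_i(\theta_i)$. An arm is *optimal* if it maximizes $\theta_i$.

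The rewards form a table $\mathbf X=(X^i_n)$ of independent entries $X_n^i\sim\nu_i$, and the $n$-th pull of arm $i$ reads $X^i_n$. (Indexing the table by time instead changes none of the results.) An algorithm pulls arms adaptively, stops after $\tau\le\infty$ pulls, and recommends an arm $\hat k$. Its *output* is the sequence of pulled arms together with $\hat k$.

**Definition 1.** An algorithm is *$\delta$-PAC* if on every instance it stops with a non-optimal recommendation with probability at most $\delta$.

**Definition 2.** An algorithm $A$ is *$\epsilon$-DP* if $\mathbb P[A(\mathbf X)\in E]\le e^\epsilon\,\mathbb P[A(\mathbf X')\in E]$ for every measurable set $E$ of outputs and all fixed tables $\mathbf X,\mathbf X'$ that differ in one entry.

Definition 2 is the privacy notion of [1]. We assume $0<\delta\le1/4$ and $0<\epsilon\le1$. For a larger privacy budget, or no privacy requirement, we run the algorithm with $\epsilon=1$. Sample complexity statements concern instances with a unique optimal arm $i^*$, written $*$ in subscripts. Logarithms are natural unless marked, and $\mathrm{LL}(y)=\log\log(16+y)$.

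The cost of detecting a probability margin $\gamma$ is measured by the nonincreasing function
$$
\phi(\gamma)=\frac{v}{\gamma^2}+\frac1{\epsilon\gamma}\quad(\gamma>0),\qquad \phi(\gamma)=\infty\quad(\gamma\le0).
$$
It satisfies $\phi(\gamma/2)\le4\phi(\gamma)$, and $\epsilon\phi(\gamma)\ge1$ for $\gamma\le1$.

## III. Concentration Bound

Let $\alpha=\epsilon/5$. A *noise variable* is a geometric variable with $\mathbb P(Z=z)=(1-e^{-\alpha})e^{-\alpha z}$ for $z=0,1,\dots$. All noise variables are independent of each other and of the rewards.

An *$(n,\lambda)$-block* of arm $i$ consists of $n$ fresh rewards of that arm and two noise variables $Z,Z'$. Let $X_{(j)}$ be its $j$-th smallest reward, with $X_{(j)}=-\infty$ for $j<1$ and $X_{(j)}=+\infty$ for $j>n$. Put
$$
w=\sqrt{2nv\lambda}+2\lambda/\alpha,\qquad d=\lceil\lambda/\alpha\rceil .
$$
The block's upper and lower values are
$$
U(z)=X_{(\lceil nq+w\rceil-Z+z)}\quad(z=0,1,\dots),\qquad L=X_{(\lfloor nq-w\rfloor-Z+Z')}.\tag{3}
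$$
The function $U$ is nondecreasing. These values are never published.

**Lemma 1 (Concentration Bound).** Consider an $(n,\lambda)$-block of arm $i$, with $\lambda\ge1$.

(a) $\mathbb P(U(0)<\theta_i)\le2e^{-\lambda}$ and $\mathbb P(L>\theta_i)\le2e^{-\lambda}$.

(b) Let $I$ be $[-\infty,x)$ or $[-\infty,x]$ for a real $x$. Let $\gamma>0$, $\mu\ge\lambda$ and $n\ge50\phi(\gamma)\mu$.

- If $\nu_i(I)\ge q+\gamma$, then $\mathbb P(U(d+Z')\notin I)\le2e^{-\mu}$.
- If $\nu_i(I)\le q-\gamma$, then $\mathbb P(L\in I)\le2e^{-\mu}$.

The proof is in Appendix A.

## IV. Nearly Instance-Optimal Best-Arm Identification

### A. The Algorithm

The algorithm has three subroutines. Each takes an integer $R\ge4$ with $2^R\ge K$ and a real $\lambda\ge2$, and uses
$$
n_r=2^r\lceil50\lambda/\epsilon\rceil,\qquad s=\lfloor R-2\log_2R\rfloor .
$$
Thus $0\le s\le R-4$ and $2^R/(2R^2)<2^s\le2^R/R^2$. Tuples are compared lexicographically.

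The first subroutine, CLIMB, allocates samples. Each arm has a *level* $r$ and a current $(n_r,\lambda)$-block, whose *weight* is $2^r$. In round $t$, the level-$r$ block of arm $i$ has the *key*
$$
\big(U_{i,r}(d+Z_{i,r,t}),\,-r,\,-i\big),\tag{4}
$$
where $Z_{i,r,t}$ is a new noise variable. When a block is *selected*, its arm moves up one level at the end of the round and draws a new block.

> **CLIMB$(\mathcal B,R,\lambda)$**
>
> 1. Place each arm of $\mathcal B\subseteq\mathcal A$ at level 0 and draw its block.
> 2. *Phase 1.* Repeat for $3R$ rounds:
>    - In each level $r<s$, list the current blocks by decreasing key. *Mark* those whose position is a multiple of $2^{s-r}$.
>    - Across all these levels, *accept* the $R$ marked blocks with the largest keys, or all of them if there are fewer. *Reject* the other marked blocks.
>    - In each level $r<s$, select the blocks listed strictly before its first rejected block. If it has no rejected block, select the whole level.
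> 3. *Phase 2.* While some arm has level at least $s$ and the total weight selected in Phase 2 is at most $2^R$, run another round. In it, select the current block with the largest key among levels $r\ge s$.

The other two subroutines propose a candidate and test it.

> **NOMINATE$(R,\lambda)$**
>
> 1. Run CLIMB$(\mathcal A,R,\lambda)$. Let $\mathcal A_r$ be the group of arms that end at level $r$.
> 2. For each $r$, and for $j=1,2,\dots$ while $|\mathcal A_r|\ge2$: draw a $(jn_r,j\lambda)$-block from each $i\in\mathcal A_r$, and keep the $\lceil|\mathcal A_r|/2\rceil$ arms with the largest $(L,-i)$.
> 3. Draw an $(n_r,\lambda)$-block from the survivor of each nonempty $\mathcal A_r$. Return the survivor with the largest $(L,r)$.

> **VERIFY$(a,R,\lambda)$**
>
> 1. Run CLIMB$(\mathcal A\setminus\{a\},R,\lambda)$.
> 2. Draw an $(n_R,\lambda)$-block from $a$, with lower value $L$. Draw a single noise variable $W$.
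> 3. *Pass* if every arm $i\ne a$ drew in step 1 at least one block with $U_{i,r}(W)\le L$. Otherwise *fail*.

> **Algorithm 1.** For epochs $k=16,17,\dots$:
>
> 1. Set $\lambda_k=4\log k$ and $\lambda_k'=\lambda_k+\log(1/\delta)$. Set $R_k=\lfloor k-\log_2\lambda_k\rfloor$ and $R_k'=\lfloor k-\log_2\lambda_k'\rfloor$.
> 2. If $2^{R'_k}<\max\{K,16\}$, skip this epoch.
> 3. Let $a=\mathrm{NOMINATE}(R_k,\lambda_k)$. If VERIFY$(a,R'_k,\lambda'_k)$ passes, stop and recommend $a$.
> 4. Let $a=\mathrm{NOMINATE}(R'_k,\lambda'_k)$. If VERIFY$(a,R'_k,\lambda'_k)$ passes, stop and recommend $a$.

Blocks requested together are drawn in the order of the arm labels. Every call uses fresh rewards and noise, so the probability bounds below for a single call also hold conditionally on the past.

**Lemma 2.** CLIMB has at most $3R^2$ rounds and makes at most $17n_R$ pulls. No level exceeds $R+1$, and at most one arm reaches level $R$. Epoch $k$ of Algorithm 1 makes $O(2^k/\epsilon)$ pulls.

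*Proof.* In a round of Phase 1, a level with $j$ accepted blocks contributes selected weight less than $(j+1)2^s$. The round therefore selects weight at most $(R+s)2^s\le2^{R+1}/R$, and the whole phase selects at most $6\cdot2^R$.

Arms enter Phase 2 at level $s$. Before an arm's level-$r$ block is selected, that arm has contributed $2^r-2^s$ to the phase's total. This is at most $2^R$, so $r\le R$. Hence Phase 2 selects weight at most $2\cdot2^R$, in at most $2^{R-s}+1\le2R^2$ rounds. Just before a second arm reached level $R$, the total would be at least $(2^R-2^s)+(2^{R-1}-2^s)>2^R$, so the phase would already have ended.

Selecting weight $2^r$ causes $2^{r+1}n_0$ pulls. The number of pulls is thus at most $(K+16\cdot2^R)n_0\le17n_R$.

In NOMINATE, each halving keeps at most two thirds of a group. Since $\sum_{j\ge1} j(2/3)^{j-1}=9$, steps 2 and 3 cost at most ten times as much as step 1. Finally, every call in epoch $k$ has $n_R\le51\cdot2^R\lambda/\epsilon\le51\cdot2^k/\epsilon$. ∎

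### B. Margins and the Suboptimality Gap

The gap of [1] is
$$
\Delta_i=\sup\big\{0\le\eta<\min\{q,1-q\}:\ F_i^{-1}(q+\eta)\le F_*^{-1}(q-\eta)\big\}.\tag{5}
$$
It requires the same precision from both arms in a comparison. But the samples of $i^*$ serve all $K-1$ comparisons at once, so it can pay to measure $i^*$ finely and the other arms coarsely. The next definition allows this.

**Definition 3.** The *margins* at a threshold $x\in\mathbb R$ are
$$
\gamma_*(x)=q-F_*(x-),\qquad \gamma_i(x)=F_i(x)-q\quad(i\ne i^*).
$$
The *complexity* of the instance is
$$
H=\inf_{x\in\mathbb R}\ \sum_{i\in\mathcal A}\phi(\gamma_i(x)).
$$
To account for atoms we also define
$$
\sigma_i=F_i(\theta_*-)-F_*(\theta_*-),\qquad S=\sum_{i\ne i^*}\phi(\sigma_i),\qquad G=H+S.
$$

Always $\epsilon H\ge K$. Call $x$ *separating* if all $K$ margins at $x$ are positive. A separating $x$ satisfies $\theta_i\le x\le\theta_*$ for all $i\ne i^*$.

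**Proposition 1.**

(a) $G\le3\sum_{i\ne i^*}\phi(\Delta_i)$. Moreover, $H<\infty$ if and only if every $\Delta_i$ is positive.

(b) $S\le H$, and so $G\le2H$, unless $\theta_*$ is an atom both of $\nu_*$ and of another arm.

The proof is in Appendix B. Part (b) applies, for example, whenever $F_*$ is continuous.

*Example.* Let $q=1/2$ and $K\ge3$, and let the suboptimal arms be uniform on $[0,1]$. Let the best arm spread mass $1/2-1/K$ uniformly on $[-2,-1]$ and the rest uniformly on $[2,3]$. Every gap equals $1/K$. At $x=1$, the best arm has margin $1/K$ and every other arm has margin $1/2$.

For $\epsilon=1/K$ this gives $H=O(K^2)$. Ignoring logarithms, (1) is of order $K^4$ and (2) is of order $K^3$. Without privacy, (1) is of order $K^3$, while $H=O(K^2)$ at $\epsilon=1$.

### C. Analysis

We begin with correctness.

**Theorem 1.** Algorithm 1 is $\delta$-PAC. In fact, its error probability is at most $2\delta/15$.

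*Proof.* Consider VERIFY$(a,R,\lambda)$ with $a$ not optimal, and fix an optimal arm $i$. That arm draws at most $R+2$ blocks. By Lemma 1(a), outside an event of probability $2(R+3)e^{-\lambda}\le R^2e^{-\lambda}$, all of them satisfy
$$
U_{i,r}(W)\ge\theta_i>\theta_a\ge L,
$$
and the test fails. Epoch $k$ has at most two tests, each with $R\le k$ and $e^{-\lambda}=\delta k^{-4}$. The total error is at most $2\delta\sum_{k\ge16}k^{-2}\le2\delta/15$. ∎

The next theorem is the main result.

**Theorem 2.** There is an absolute constant $C$ such that, on every instance with a unique optimal arm and $H<\infty$, Algorithm 1 satisfies
$$
\mathbb E[\tau]\le C\Big(H\log\frac1\delta+G\,\mathrm{LL}(\epsilon G)\Big).\tag{6}
$$
With probability at least $1-\delta$, it recommends $i^*$ after at most $CG\big(\log\frac1\delta+\mathrm{LL}(\epsilon G)\big)$ pulls. Unless $\theta_*$ is an atom both of $\nu_*$ and of another arm, both bounds are
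$$
O\Big(H\Big(\log\frac1\delta+\mathrm{LL}(\epsilon H)\Big)\Big).
$$

**Corollary 1.** Algorithm 1 satisfies (2), both in expectation and with probability at least $1-\delta$.

The corollary is derived in Appendix B. The proof of Theorem 2 uses four lemmas.

To analyze one call of CLIMB, generate in advance all blocks $(i,r)$ with $0\le r\le R+1$, and their keys for all $t\le3R^2$, whether or not they are used. Fix a deterministic set $\mathcal T$ of keys that is upward closed in the lexicographic order.

- A block is *suspect* if its key lies in $\mathcal T$ for some $t\le3R^2$.
- A block is *clear* if $(U_{i,r}(d),-r,-i)\notin\mathcal T$.

Since noise variables are nonnegative, a block that is not clear has its key in $\mathcal T$ in every round.

**Lemma 3.** If some arm $j\in\mathcal B$ draws no clear block, then the selected suspect blocks have total weight greater than $2^R$.

*Proof.* The current key of $j$ always lies in $\mathcal T$. Call a round of Phase 1 *full* if $R$ blocks are accepted and all their keys lie in $\mathcal T$. In a full round, every block listed at or before an accepted block of its level is selected and suspect. These blocks have total weight $R2^s>2^R/(2R)$. No block is selected twice, so the claim holds if at least $2R$ rounds are full.

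Otherwise more than $R\ge s$ rounds are not full. Suppose that $j$ is below level $s$ in some round and its block is not selected. Then a rejected block is listed at or before it, so that rejected block has its key in $\mathcal T$. There are $R$ accepted blocks with larger keys, so the round is full. Hence $j$ moves up in every round that is not full, until it reaches level $s$.

Arm $j$ therefore takes part in all of Phase 2. Each block selected there has a key at least as large as that of $j$, and so is suspect. The phase ends only when their total weight exceeds $2^R$. ∎

**Lemma 4.** Suppose that for each $i\ne i^*$ there is $h_i\ge1$ such that, for all $t$,
$$
\mathbb P\big(\text{the key of block }(i,r)\text{ in round }t\text{ lies in }\mathcal T\big)\le2e^{-\lambda2^r/h_i}\quad\text{whenever }2^r\ge h_i.\tag{7}
$$
Suppose also that $2^R\ge8\sum_{i\ne i^*}h_i$. Then, with probability at least $1-6R^2e^{-\lambda}$, the suspect blocks of the arms $i\ne i^*$ have total weight at most $2^{R-1}$.

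*Proof.* The blocks with $2^r<h_i$ have total weight at most $2\sum_ih_i\le2^{R-2}$.

For the other blocks put $y_r=2^r/h_i\ge1$. Since $\lambda\ge2$ and $y\le e^{y-1}$, we have $y_re^{-\lambda y_r}\le e^{-\lambda}/y_r$. By a union bound over the rounds, their expected suspect weight for arm $i$ is at most
$$
6R^2h_i\sum_{r:\,2^r\ge h_i}y_re^{-\lambda y_r}\le12R^2e^{-\lambda}h_i .
$$
Sum over $i$ and apply Markov's inequality at $2^{R-2}\ge2\sum_ih_i$. ∎

We will check (7) by applying Lemma 1(b) with $\mu=\lambda2^r/h_i$. Its hypothesis $n_r\ge50\phi(\gamma)\mu$ holds whenever $h_i\ge\epsilon\phi(\gamma)$. For the next two lemmas, fix a separating $x$ with $\sum_{i\in\mathcal A}\phi(\gamma_i(x))\le2H$.

**Lemma 5.** If $2^R\ge16\epsilon H$, then VERIFY$(i^*,R,\lambda)$ passes with probability at least $1-7R^2e^{-\lambda}$.

*Proof.* Let $\mathcal T$ consist of the keys whose first coordinate exceeds $x$. Lemma 1(b) gives (7) with $h_i=\epsilon\phi(\gamma_i(x))$, and $8\sum_ih_i\le16\epsilon H$. By Lemmas 3 and 4, with probability at least $1-6R^2e^{-\lambda}$ every arm $i\ne i^*$ draws a block with $U_{i,r}(d)\le x$.

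Also $\mathbb P(W>d)\le e^{-\lambda}$. Since $2^R\ge\epsilon\phi(\gamma_*(x))$, Lemma 1(b) gives $\mathbb P(L<x)\le2e^{-\lambda}$. Outside these three bad events the test passes. ∎

**Lemma 6.** If $2^R\ge32\epsilon G$, then NOMINATE$(R,\lambda)$ returns $i^*$ with probability at least $1-9R^2e^{-\lambda}$.

*Proof.* Put $g=q-F_*(\theta_*-)$, and $g_i=F_i(\theta_*-)-q$ for $i\ne i^*$. These numbers are nonnegative, and $\sigma_i=g+g_i$. Use the upward closed set
$$
\mathcal T=\big\{(u,-r,-i):\ u>\theta_*,\ \text{ or }\ u=\theta_*\text{ and }2^r<\epsilon\phi(g)\big\},
$$
and let $h_i=\epsilon\phi(\sigma_i/2)+\epsilon\phi(\gamma_i(x))$. Then $\sum_{i\ne i^*}h_i\le4\epsilon G$.

To check (7), let $2^r\ge h_i$.

- If $g_i\ge\sigma_i/2$, note that a key in $\mathcal T$ has $u\ge\theta_*$. Apply Lemma 1(b) with $I=[-\infty,\theta_*)$ and $\gamma=\sigma_i/2$.
- Otherwise $g\ge\sigma_i/2$, so $2^r\ge\epsilon\phi(g)$. A key in $\mathcal T$ then has $u>\theta_*\ge x$. Apply Lemma 1(b) with $I=[-\infty,x]$ and $\gamma=\gamma_i(x)$.

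By Lemmas 4 and 1(a), two facts hold outside an event of probability $(6R^2+2(R+2))e^{-\lambda}$. The suboptimal arms have suspect weight at most $2^{R-1}$, and every block of $i^*$ in CLIMB has $U(0)\ge\theta_*$.

Assume both, and let $\rho$ be the final level of $i^*$. If $i^*$ draws a clear block, the definition of $\mathcal T$ gives $2^\rho\ge\epsilon\phi(g)$. If it does not, Lemma 3 shows that its own selected weight $2^\rho-1$ exceeds $2^{R-1}$. Thus
$$
2^\rho\ge\epsilon\phi(g)\qquad\text{or}\qquad\rho\ge R.\tag{8}
$$
Event (8) depends only on the actual run of CLIMB. Condition on a run for which it holds. The blocks in steps 2 and 3 are then fresh.

*Case $2^\rho\ge\epsilon\phi(g)$.* At halving step $j$, Lemma 1(b) gives $L\ge\theta_*$ for $i^*$, except with probability $2e^{-j\lambda}$. By Lemma 1(a), each other arm has $L\ge\theta_*$ with probability at most $2e^{-j\lambda}$. If $i^*$ has $L\ge\theta_*$ and is still dropped, then at least half of its group consists of such arms. By Markov's inequality this has probability at most $4e^{-j\lambda}$.

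So $i^*$ is dropped with probability at most $6\sum_{j\ge1}e^{-j\lambda}\le7e^{-\lambda}$. Step 3 involves at most $R+2$ arms, and the same bounds show that $i^*$ loses there with probability at most $2(R+2)e^{-\lambda}$.

*Case $\rho\ge R$.* By Lemma 2, $i^*$ is alone in the highest nonempty group, so it reaches step 3. Since $2^\rho\ge\epsilon\phi(\gamma_*(x))$, Lemma 1 gives $L_*\ge x\ge\theta_i\ge L_i$ for all other survivors $i$, except with probability $2(R+2)e^{-\lambda}$. Ties go to the higher level, so $i^*$ wins.

The total failure probability is at most $(6R^2+4R+15)e^{-\lambda}\le9R^2e^{-\lambda}$. ∎

*Proof of Theorem 2.* By Proposition 1(a), $G<\infty$. Let $k_1$ be the least $k\ge16$ such that
$$
2^k\ge64\epsilon\big(G\lambda_k+H\log(1/\delta)\big).\tag{9}
$$
Since $\lambda_{k+1}\le2\lambda_k$, (9) holds for all $k\ge k_1$. For $y\ge1$, the inequality $2^k\ge y\log k$ holds once $2^k$ exceeds a constant multiple of $y\,\mathrm{LL}(y)$. Therefore
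$$
2^{k_1}/\epsilon=O\big(H\log(1/\delta)+G\,\mathrm{LL}(\epsilon G)\big).
$$

For $k\ge k_1$ we have
$$
2^{R_k}\ge2^{k-1}/\lambda_k\ge32\epsilon G,\qquad 2^{R'_k}\ge2^{k-1}/\lambda'_k\ge32\epsilon H\ge32K.
$$
So epoch $k$ is not skipped. By Lemmas 5 and 6, if the epoch is reached, its step 3 stops the algorithm with probability at least $1-16k^{-2}\ge15/16$. Lemma 2 now gives
$$
\mathbb E[\tau]=O\Big(\frac{2^{k_1}}\epsilon\Big(1+\sum_{j\ge0}2^j16^{-j}\Big)\Big),
$$
which is (6).

For the second bound, define $k_2$ by (9) with $G$ in place of $H$. Then $2^{R'_{k_2}}\ge32\epsilon G$. If step 4 of epoch $k_2$ is reached, it stops the algorithm except with probability $16\delta k_2^{-2}\le\delta/16$. By Theorem 1, the algorithm thus recommends $i^*$ within $O(2^{k_2}/\epsilon)$ pulls, except with probability $\delta/16+2\delta/15<\delta$. The last assertion follows from Proposition 1(b). ∎

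The first term of (6) is necessary on every instance.

**Theorem 3.** On every instance with a unique optimal arm, every $\epsilon$-DP and $\delta$-PAC algorithm satisfies
$$
\mathbb E[\tau]\ge\frac1{12}H\log\frac1\delta .
$$
Every $\delta$-PAC algorithm, private or not, satisfies this bound divided by $\log(e/v)$, with $H$ evaluated at $\epsilon=1$.

The non-private statement is essentially an explicit relaxation of the lower bound in [6]. Let $T_i$ be the number of pulls of arm $i$, and let $\mathrm{kl}$ denote binary relative entropy. We need the following version, for general distributions, of an inequality used in [13]. It is proved in Appendix C.

**Lemma 7.** Consider an $\epsilon$-DP algorithm and instances $\nu,\nu'$ with $\mathbb E_\nu[\tau]<\infty$. For every set $E$ of finite outputs,
$$
\mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)\big)\le\sum_i\mathbb E_\nu[T_i]\min\big\{\mathrm{KL}(\nu_i\|\nu_i'),\ \epsilon\,d_{\rm TV}(\nu_i,\nu'_i)\big\}.
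$$
Without privacy, the inequality holds with the KL term in place of each minimum.

*Proof of Theorem 3.* Assume $\mathbb E[\tau]<\infty$ and put $m_i=\mathbb E[T_i]$. Since $\delta\le1/4$,
$$
\ell:=\mathrm{kl}(1-\delta,\delta)\ge\tfrac12\log\tfrac3{4\delta}\ge\tfrac13\log\tfrac1\delta .
$$
Let $\psi=2/\phi$. This function is continuous and nondecreasing, and it vanishes on $(-\infty,0]$. From $\mathrm{kl}(p,q)\le(p-q)^2/v$ we get
$$
\min\{\mathrm{kl}(p,q),\ \epsilon|p-q|\}\le\psi(|p-q|).\tag{10}
$$

A distribution with $F(x)=p$ can be changed into one with $F(x)=p'\in(0,1)$ by rescaling its parts on $(-\infty,x]$ and $(x,\infty)$. If one side has no mass, use any law on that side. The change has KL divergence $\mathrm{kl}(p,p')$ and total variation $|p-p'|$.

Fix $x\in\mathbb R$ and $i\ne i^*$. If $F_*(x)<q$, raise it to $q$. If $F_i(x)\ge q$, lower it to some $q'<q$. In the new instance $\theta'_*\le x<\theta'_i$, so $i^*$ is not optimal. Apply Lemma 7 to the event that $i^*$ is recommended, let $q'\uparrow q$, and use (10). This yields
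$$
m_*\,\psi(q-F_*(x))+m_i\,\psi(F_i(x)-q)\ge\ell\qquad\text{for all }x\in\mathbb R,\ i\ne i^*.\tag{11}
$$

We now find one threshold that serves all arms. Let
$$
x_0=\inf\{x:\ m_*\psi(q-F_*(x))\le\ell/2\}.
$$
The set contains $\theta_*$, and by (11) it contains no $x<\theta_i$. So $x_0$ is finite. By right continuity $x_0$ belongs to the set, and (11) gives $m_i\psi(\gamma_i(x_0))\ge\ell/2$ for every $i\ne i^*$. Letting $x\uparrow x_0$ gives $m_*\psi(\gamma_*(x_0))\ge\ell/2$. Hence $m_i\ge\frac\ell4\phi(\gamma_i(x_0))$ for all $K$ arms, and summing proves the first claim.

For the second claim, convexity gives, for $p\ge q$,
$$
\mathrm{kl}(p,q)\le(p-q)\frac{\log(1/q)}{1-q}\le(p-q)\log(e/v).
$$
The case $p\le q$ is symmetric. With $\epsilon=1$ it follows that $\mathrm{kl}(p,q)\le\log(e/v)\,\psi(|p-q|)$. Use this in place of (10). ∎

The second term of (6) cannot simply be deleted either.

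**Proposition 2.** Fix $q$, $\epsilon$ and $\delta$, and consider any $\epsilon$-DP and $\delta$-PAC algorithm.

(a) For $K=2$, there are instances with $S\le H<\infty$ and arbitrarily large $H$ on which $\mathbb E[\tau]\ge\frac1{64}H\,\mathrm{LL}(\epsilon H)$.

(b) For $K\ge8$, there are instances with $KH/2\le S<\infty$ on which $\mathbb E[\tau]\ge S/256$.

The proof is in Appendix D.

## V. The Privacy Guarantee

Each decision of the algorithm depends monotonically on each block. For CLIMB, this takes the following form.

**Lemma 8.** In any round of CLIMB, the selected set does not change if the key of one selected block is raised, or if the key of one unselected block is lowered, while all levels stay fixed.

*Proof.* The claim is immediate in Phase 2. In Phase 1, the marked positions depend only on the sizes of the levels. In each level, the selected blocks form an initial segment of the list. This segment contains every accepted position and no rejected position.

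Raising a selected key permutes blocks within one such segment and weakly raises the key at each of its positions. Lowering an unselected key permutes blocks outside the segment and weakly lowers the key at each of those positions. In both cases every accepted position still has a larger key than every rejected position. The same positions are therefore accepted, and the segments contain the same blocks. ∎

The simpler rule that selects the largest keys up to a prescribed total weight does not have this property. This is why Phase 1 uses marks.

**Theorem 4.** Algorithm 1 is $\epsilon$-DP.

*Proof.* The output is a function of the sequence of *decisions*: the selected sets in CLIMB, the kept sets and winners in NOMINATE, and the answers of VERIFY. Fix a finite initial sequence $o$ of decisions. It determines which table entries form each block and which noise variables enter each decision. Let $E_{\mathbf X}$ be the set of values of these finitely many noise variables that produce $o$ on the table $\mathbf X$.

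Let $\mathbf X'$ differ from $\mathbf X$ in one entry. If that entry lies in no block, then $E_{\mathbf X}=E_{\mathbf X'}$. Otherwise it lies in exactly one block $b$, whose order statistics satisfy
$$
X'_{(j-1)}\le X_{(j)}\le X'_{(j+1)}\qquad\text{for every integer }j.
$$

Take a point of $E_{\mathbf X}$, pass to $\mathbf X'$, and add 1 to the variable $Z$ of block $b$. By (3), every value computed from $b$ is now at most its old value. If we also add 2 to the other noise variable in a value's rank, that value becomes at least its old value. We choose these further shifts from $o$ as follows.

- *The block $b$ is drawn in CLIMB.* By Lemma 8, the rounds in which $b$ is not selected are unaffected. It is selected in at most one round $t$, after which it takes part in no round. Add 2 to its variable $Z_{i,r,t}$. By Lemma 8 that round is unaffected too.

- *That call of CLIMB belongs to VERIFY.* Then $b$ also enters the final test. If the test passes in $o$, lowering the value of $b$ preserves this. If it fails in $o$, add 2 to $W$ as well. Then no value $U_{i,r}(W)$ is below its old value and $L$ is unchanged, so the test still fails.

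- *The block $b$ is drawn outside CLIMB.* Then it enters a single decision, through $L$. If that decision keeps, returns or passes the arm of $b$, add 2 to its variable $Z'$. Otherwise make no further shift. In either case the decision is preserved.

We have translated $E_{\mathbf X}$ into $E_{\mathbf X'}$ by a fixed vector of nonnegative integers whose sum is at most 5. This translation multiplies the probability of each point by at least $e^{-5\alpha}=e^{-\epsilon}$. Hence $\mathbb P(E_{\mathbf X})\le e^\epsilon\,\mathbb P(E_{\mathbf X'})$.

The privacy inequality thus holds for all events determined by finitely many decisions. The monotone class theorem extends it to all measurable sets of decision sequences, and hence of outputs. ∎

## VI. Discussion and Future Directions

For $\epsilon\le1$, Theorems 2 and 3 determine the coefficient of $\log(1/\delta)$ in private quantile identification up to an absolute constant, on every instance with a unique best arm. When the best quantile is not a shared atom, the bounds match whenever $\log(1/\delta)\ge\mathrm{LL}(\epsilon H)$. For larger $\delta$ they differ by at most a factor of order $\mathrm{LL}(\epsilon H)$.

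Three points are not settled here. First, we have not optimized constants. Second, Proposition 2(a) uses two arms, so it does not show that the contribution of $\log\log K$ to $\mathrm{LL}(\epsilon H)$ is needed. Third, Proposition 2(b) shows that $S$ is necessary on some instances with a shared atom, but not on each of them.

## Appendix A. Proof of Lemma 1

For a half-line $I$ as in the lemma, let $N$ be the number of the block's rewards in $I$. For every integer $j$, we have $X_{(j)}\in I$ if and only if $N\ge j$.

A noise variable is at least $t/\alpha$ with probability at most $e^{-t}$. Bernstein's inequality [23, Ch. 2] states that, for $B\sim\mathrm{Bin}(n,p)$ and $t>0$, each of the two events
$$
\pm(B-np)\ge\sqrt{2np(1-p)t}+t
$$
has probability at most $e^{-t}$.

(a) For $I=[-\infty,\theta_i)$, the count $N$ is stochastically dominated by $\mathrm{Bin}(n,q)$. Except with probability $2e^{-\lambda}$,
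$$
N+Z<nq+\sqrt{2nv\lambda}+\lambda+\lambda/\alpha\le nq+w,
$$
so $U(0)\notin I$. For $I=[-\infty,\theta_i]$, the count dominates $\mathrm{Bin}(n,q)$. Except with probability $2e^{-\lambda}$ we have $N-Z'>nq-w$, so $L\in I$.

(b) Put $b=\sqrt{2n(v+\gamma)\mu}$. Since $\phi(\gamma)\ge(v+\gamma)/\gamma^2$, we have $b\le n\gamma/5$. Since $\phi(\gamma)\ge1/(\epsilon\gamma)$, we have $\mu/\alpha\le n\gamma/10$. Also $w\le b+2\mu/\alpha$ and $\mu+2\le\mu/\alpha$. In particular,
$$
2b+4\mu/\alpha+\mu+2\le n\gamma.\tag{12}
$$
A Bernoulli variable with mean $q\pm\gamma$ has variance at most $v+\gamma$.

Suppose $\nu_i(I)\ge q+\gamma$. Except with probability $2e^{-\mu}$, we have $N>nq+n\gamma-b-\mu$ and $Z'<\mu/\alpha$. The rank of $U(d+Z')$ is then at most $nq+b+4\mu/\alpha+2$. By (12) this is less than $N$, so $U(d+Z')\in I$.

Suppose $\nu_i(I)\le q-\gamma$. Except with probability $2e^{-\mu}$, we have $N<nq-n\gamma+b+\mu$ and $Z<\mu/\alpha$. The rank of $L$ then exceeds $nq-b-3\mu/\alpha-1$. By (12) this is greater than $N$, so $L\notin I$. ∎

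## Appendix B. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* (a) If $x$ is separating and $0\le\eta<\min\{\gamma_i(x),\gamma_*(x)\}$, then $F_i^{-1}(q+\eta)\le x\le F_*^{-1}(q-\eta)$. So $H<\infty$ implies that all gaps are positive.

Conversely, suppose all gaps are positive. Choose $0<\eta_i<\Delta_i$ for each $i\ne i^*$, and let $\eta=\min_i\eta_i$. The threshold $x=\max_{i\ne i^*}F_i^{-1}(q+\eta_i)$ is at most $F_*^{-1}(q-\eta)$. Hence $\gamma_i(x)\ge\eta_i$ and $\gamma_*(x)\ge\eta$, which gives $H\le2\sum_i\phi(\eta_i)$.

We claim that $\sigma_i\ge\eta_i$. In general $F_*(\theta_*-)\le q\le F_i(\theta_*-)$.

- If $F_*^{-1}(q-\eta_i)=\theta_*$, then $F_*(\theta_*-)\le q-\eta_i$.
- Otherwise $F_i^{-1}(q+\eta_i)\le F_*^{-1}(q-\eta_i)<\theta_*$, so $F_i(\theta_*-)\ge q+\eta_i$.

The claim holds in both cases, so $S\le\sum_i\phi(\eta_i)$. Now let $\eta_i\uparrow\Delta_i$.

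(b) It suffices to show that $\sigma_i\ge\gamma_i(x)$ for every separating $x$. Since $F_*(\theta_*-)\le q$, it is enough that $F_i(\theta_*-)\ge F_i(x)$. This is clear if $x<\theta_*$. If $x=\theta_*$, then $\gamma_*(x)>0$ makes $\theta_*$ an atom of $\nu_*$. By hypothesis it is not an atom of $\nu_i$, so $F_i(\theta_*-)=F_i(x)$. ∎

*Proof of Corollary 1.* Let $D=\sum_{i\ne i^*}\phi(\Delta_i)$, so that $G\le3D$. The arms with $\phi(\Delta_i)\ge D/(2K)$ contribute at least half of $D$. Each of them satisfies $\epsilon G\le6K\epsilon\phi(\Delta_i)\le12K/\Delta_i^2$. Therefore
$$
G\,\mathrm{LL}(\epsilon G)\le6\sum_{i\ne i^*}\phi(\Delta_i)\,\mathrm{LL}(12K/\Delta_i^2),
$$
and Theorem 2 gives (2). Running with $\epsilon=1$ also gives (2) for every larger budget, because $\Delta_i\le2v$ implies $1/\Delta_i\le2v/\Delta_i^2$. ∎

## Appendix C. Proof of Lemma 7

Let $J$ be the set of arms for which the KL term attains the minimum. Form a table of independent pairs $(X^i_n,Y^i_n)$ with $X^i_n\sim\nu_i$. For $i\in J$ set $Y^i_n=X^i_n$. For $i\notin J$ let $Y^i_n\sim\nu'_i$, coupled so that $\mathbb P(X^i_n\ne Y^i_n)=d_{\rm TV}(\nu_i,\nu'_i)$.

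Run the algorithm on $\mathbf X$, call its output $O$, and define
$$
\Lambda=\sum_{i\in J}\sum_{n\le T_i}\log\frac{d\nu_i}{d\nu'_i}(Y^i_n)+\epsilon\sum_{i\notin J}\sum_{n\le T_i}\mathbf 1\{X^i_n\ne Y^i_n\}.
$$
The summands are integrable, and $\{T_i\ge n\}$ is independent of $(X^i_n,Y^i_n)$. By Wald's identity, $\mathbb E[\Lambda]$ equals the right side of the lemma.

For a finite output $o$, its probability $M(o\mid\mathbf X)$ given the table depends only on the entries that $o$ reads. If $D_o$ of those entries differ between the two tables, privacy gives $e^{-\epsilon D_o}M(o\mid\mathbf X)\le M(o\mid\mathbf Y)$. Changing measure on the entries read from arms in $J$ then gives
$$
\mathbb E\big[e^{-\Lambda}\mathbf 1\{O=o\}\big]\le\mathbb P_{\nu'}(o).
$$
Sum over any set $B$ of finite outputs and apply Jensen's inequality:
$$
\mathbb E\big[\Lambda\mathbf 1\{O\in B\}\big]\ge\mathbb P_\nu(B)\log\frac{\mathbb P_\nu(B)}{\mathbb P_{\nu'}(B)}.
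$$
Add this inequality for $E$ and for its complement among the finite outputs. That complement has probability $1-\mathbb P_\nu(E)$ under $\nu$, and at most $1-\mathbb P_{\nu'}(E)$ under $\nu'$. This proves the first claim.

For the non-private claim, we may ignore arms that are never pulled and assume the remaining divergences are finite. The same proof with $J=\mathcal A$ makes no use of privacy. ∎

## Appendix D. Proof of Proposition 2

For $0\le\gamma\le v/2$, let $B_\gamma$ put mass $q-\gamma$ at 0 and the rest at 1. Its $q$-quantile is 0 if $\gamma=0$, and 1 otherwise.

By (10), the minimum in Lemma 7 is at most $2/\phi(\gamma)$ for the ordered pair $(B_\gamma,B_0)$. It is at most $4/\phi(\gamma)$ for $(B_0,B_\gamma)$, since $\mathrm{kl}(q,q-\gamma)\le2\gamma^2/v$. Truncating an algorithm after a fixed number of pulls, with no recommendation if it has not stopped, preserves privacy.

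(a) Let arm 2 be the point mass at $1/2$ and let arm 1 be $B_\gamma$. For $\gamma>0$ we have $H=\phi(\gamma)+\phi(1-q)\le2\phi(\gamma)$ and $S\le H$. Write $\mathbb P_0$ for the instance $\gamma=0$, in which arm 1 is not optimal.

Take a large integer $M$. For $1\le j\le M$, let $\mathbb P_j$ correspond to $\gamma_j=vM^{-j}$, and put $\phi_j=\phi(\gamma_j)$. Then $\phi_{j+1}\ge M\phi_j$, so for large $M$ the events
$$
E_j=\big\{\hat k=1,\ \ \phi_j/64<\tau\le\tfrac12\phi_j\log M\big\}
$$
are disjoint.

Suppose that $\mathbb E_j[\tau]\le\frac1{16}\phi_j\log M$ for every $j$. Apply Lemma 7 and Pinsker's inequality to the algorithm truncated at $\lfloor\phi_j/64\rfloor$ pulls. This gives
$$
\mathbb P_j(\hat k=1,\ \tau\le\phi_j/64)\le\delta+1/8 .
$$
Together with Markov's inequality, we obtain $\mathbb P_j(E_j)\ge1-2\delta-1/4\ge1/4$. By disjointness, some $j$ has $\mathbb P_0(E_j)\le1/M$. For this $j$, Lemma 7 and the bound $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ give
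$$
\tfrac14\log M-\log2\le\tfrac18\log M .
$$
This is false for $M>256$.

Hence one of these instances has $\mathbb E[\tau]\ge\frac1{32}H\log M$. It satisfies $M\le\epsilon H\le4M^{2M}/v^2$, so $\mathrm{LL}(\epsilon H)\le2\log M$ for large $M$.

(b) In instance $j$, let arm $j$ be $B_\gamma$ and let all other arms be $B_0$. Then $S=(K-1)\phi(\gamma)$. The threshold $x=1$ gives $H\le\phi(\gamma)+(K-1)\phi(1-q)$. So $S\ge KH/2$ for small $\gamma>0$.

Let $N=\max_j\mathbb E_j[\tau]$, which we may assume finite, and truncate the algorithm at $\lfloor4N\rfloor$ pulls. On instance $j$, the truncated algorithm recommends $j$ with probability at least $3/4-\delta\ge1/2$.

Now run it with all arms equal to $B_0$. Fewer than $K/2$ arms are pulled more than $8N/K$ times in expectation. Fewer than $K/2$ arms are recommended with probability above $2/K\le1/4$. Choose $j$ in neither set. Lemma 7 and Pinsker's inequality give
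$$
\frac18\le\frac{8N}K\cdot\frac4{\phi(\gamma)}.
$$
Therefore $N\ge K\phi(\gamma)/256\ge S/256$. ∎

## References

[1] K. E. Nikolakakis, D. S. Kalogerias, O. Sheffet and A. D. Sarwate, "Quantile multi-armed bandits: Optimal best-arm identification and a differentially private scheme," *IEEE J. Sel. Areas Inf. Theory*, 2021. arXiv:2006.06792.

[2] B. Szörényi, R. Busa-Fekete, P. Weng and E. Hüllermeier, "Qualitative multi-armed bandits: A quantile-based approach," *ICML*, 2015.

[3] Y. David and N. Shimkin, "Pure exploration for max-quantile bandits," *ECML PKDD*, 2016.

[4] S. R. Howard and A. Ramdas, "Sequential estimation of quantiles with applications to A/B testing and best-arm identification," *Bernoulli*, 2022. arXiv:1906.09712.

[5] I. Lau and J. Scarlett, "Quantile multi-armed bandits with 1-bit feedback," *ALT*, 2025. arXiv:2502.06678.

[6] S. Agrawal, W. M. Koolen and S. Juneja, "Optimal best-arm identification methods for tail-risk measures," *NeurIPS*, 2021. arXiv:2008.07606.

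[7] Z. Karnin, T. Koren and O. Somekh, "Almost optimal exploration in multi-armed bandits," *ICML*, 2013.

[8] K. Jamieson, M. Malloy, R. Nowak and S. Bubeck, "lil' UCB: An optimal exploration algorithm for multi-armed bandits," *COLT*, 2014.

[9] P. M. Aronow, N. Kallus and P. Lopatto, "A positive resolution of the gap-entropy conjecture," arXiv:2609.10529, 2026.

[10] J. Yao, J. Zhao and X. Zhou, "Gap entropy and almost instance-wise optimal best-arm identification," arXiv:2609.13703, 2026.

[11] T. Sajed and O. Sheffet, "An optimal private stochastic-MAB algorithm based on optimal private stopping rule," *ICML*, 2019.

[12] A. Azize, M. Jourdan, A. Al Marjani and D. Basu, "On the complexity of differentially private best-arm identification with fixed confidence," *NeurIPS*, 2023.

[13] M. Jourdan and A. Azize, "Optimal best arm identification under differential privacy," *NeurIPS*, 2025. arXiv:2510.17348.

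[14] V. Feldman and D. Xiao, "Sample complexity bounds on differentially private learning via communication complexity," *COLT*, 2014.

[15] M. Bun, K. Nissim, U. Stemmer and S. Vadhan, "Differentially private release and learning of threshold functions," *FOCS*, 2015.

[16] L. Cai, Q. Hu and S. Wu, "Asymptotic anytime-valid quantile inference under local differential privacy," arXiv:2609.21338, 2026.

[17] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, 2014.

[18] D. Durfee, "Unbounded differentially private quantile and maximum estimation," *NeurIPS*, 2023. arXiv:2305.01177.

[19] Z. Karnin, "Verification based solution for structured MAB problems," *NeurIPS*, 2016.

[20] E. Even-Dar, S. Mannor and Y. Mansour, "PAC bounds for multi-armed bandit and Markov decision processes," *COLT*, 2002.

[21] E. Kaufmann, O. Cappé and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, 2016.

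[22] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, 1964.

[23] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
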